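# Co-Sufficient Sampling for High-Dimensional Gaussian Graphical Models via Residual Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact conditional inference in a Gaussian graphical model requires samples from the law of the data given the sufficient statistic. For a general graph, this law lives on a variety cut out by coupled quadratic equations. Lin, Li, Tian and Huang avoided it by using a Markov chain of residual rotations to generate copies that are only known to be exchangeable. We prove that this chain samples from the conditional law itself. The result covers every graph with $p$ nodes and maximum degree $d$, provided that the sample size satisfies $n\ge\kappa^{C}(d+\log np)$, where $\kappa$ is a condition number of the precision matrix. Started at the data, the chain mixes in total variation in $O(\kappa\log np)$ sweeps with high probability. It decorrelates every bounded statistic in $O(\kappa\log\kappa)$ sweeps, whatever the dimension. As a consequence, the Monte Carlo goodness-of-fit test approximates the exact conditional test for every test statistic, and near the model it attains the power envelope of all similar tests. The order $\kappa\log np$ is optimal, and a polynomial dependence of $n$ on $\kappa$ is necessary even for graphs of degree three.

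## 1 Introduction

A Gaussian graphical model (GGM) expresses conditional independence through the zeros of a precision matrix. Let $G=([p],\mathcal E)$ be a graph with neighbourhoods $N_i$ and maximum degree $d$. Its model is
$$\mathcal M_G=\{\mathbf N_p(\mu,\Omega^{-1}):\ \mu\in\mathbb R^p,\ \Omega\succ0,\ \omega_{ij}=0\text{ for } i\ne j,\ (i,j)\notin\mathcal E\}.$$
Let $X$ be a data matrix with $n+1$ independent rows from a member of $\mathcal M_G$, so that $n$ degrees of freedom remain after centring. The column sums, together with the inner products $\langle X_i,X_j\rangle$ for $i=j$ or $(i,j)\in\mathcal E$, form a complete sufficient statistic $\psi(X)$. We write $\pi_x$ for the law of $X$ given $\psi(X)=\psi(x)$. It involves no unknown parameter.

This paper studies *co-sufficient sampling*, the task of drawing from $\pi_X$, when $p$ may be far larger than $n$.

### 1.1 Motivation

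A sampler for $\pi_X$ calibrates any test statistic without estimating $\Omega$. By completeness, every test whose size is constant over $\mathcal M_G$ is a conditional test, so $\pi_X$ also determines the best power that such tests can have. For a decomposable graph, one can generate the columns one after another. No comparable construction is available for a general graph.

Lin et al. (2023) bypassed this obstacle. They introduced a Markov chain that preserves $\pi_X$ and applied the method of Besag and Clifford (1989) to obtain exchangeable copies of $X$. The resulting Monte Carlo goodness-of-fit (MC-GoF) test is valid whether or not the chain mixes. Validity says nothing about the quality of the copies, however, since a chain that never moves is also valid. Lin et al. identified the law of the copies only for clique-star graphs, and they named the dynamics of the chain as an obstacle to a general theory. Their experiments suggested that very few sweeps are needed, even when $d$ is comparable to $n$.

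### 1.2 Problem formulation

Let $\Pi$ be the projection onto the span of $\mathbf 1$ and the columns $x_{N_i}$, and let $\Pi^\perp=I-\Pi$. The *residual rotation* at node $i$ draws an isotropic Gaussian vector $z$ and makes the replacement
$$x_i\ \leftarrow\ \Pi x_i+\frac{|\Pi^\perp x_i|}{|\Pi^\perp z|}\,\Pi^\perp z. \tag{1.1}$$
A *sweep* applies (1.1) for $i=1,\dots,p$ and costs $O(np(d+1)^2)$ operations. Let $K$ be its transition kernel, and let $K^*$ be the kernel of the reversed sweep.

The question is whether $K^L(X,\cdot)$ approaches $\pi_X$, and how large $L$ must be. There are three difficulties. The set $\{x:\psi(x)=\psi(X)\}$ is not convex and can be disconnected. Rotations from nearby states have mutually singular laws. Finally, the regression coefficients in (1.1) change along the chain and are not uniformly bounded.

### 1.3 Main contributions

1. In Section 2, we prove that the chain mixes in $O(\kappa\log np)$ sweeps on an arbitrary graph. For bounded $\kappa$, the degree may be proportional to $n$ and the dimension may be exponential in $n$. We also prove a decay of correlations that is free of the dimension. To our knowledge, this is the first efficiency guarantee for co-sufficient sampling in general GGMs with $p>n$.
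2. In Section 3, we deduce that the MC-GoF test approximates the exact conditional test for every statistic. Near the model, it matches the power of the best similar test.
3. In Section 4, we show that the number of sweeps has the optimal order, and that the chain can fail to be irreducible when $\kappa$ is polynomial in $n$.

Section 5 discusses the limits of these results. Appendix A reviews related work, and Appendix B contains the proofs.

## 2 Mixing of Residual Rotation

### 2.1 Setup and Framework

Let $\mathbb P$ be the law of $X$ under a fixed member of $\mathcal M_G$. The update (1.1) preserves $\psi$ and redraws $X_i$ from its conditional law given $(X_{-i},\psi(X))$ (Lin et al., 2023, Proposition 1 and its proof). Hence each rotation preserves $\mathbb P$ and almost every $\pi_x$, and $K^*$ is the adjoint of $K$ on $L^2(\mathbb P)$.

The chain commutes with rescaling of the columns, so we normalise $\Omega$ to have unit diagonal. Write $\Omega=I+B+B^\top$ with $B$ strictly upper triangular, and define the *scan condition number*
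$$\kappa=\frac{2(1+\|B\|)^2}{\lambda_{\min}(\Omega)}\ \ge2 .$$
It is the same for the forward and reversed orders.

**Condition 1.** $n\ge\kappa^{C_*}(d+\log np)$, where $C_*$ is a sufficiently large absolute constant.

Put $\xi=\exp(-n\kappa^{-C_*})$. Under Condition 1, $\xi\le1/(np)$.

**Remark 1.** Suppose $\Omega$ has a bounded condition number. If its absolute row sums are bounded, then $\kappa=O(1)$ for every order of the nodes. In general, listing the nodes by the classes of a proper $(d+1)$-colouring and splitting $B$ dyadically gives $\|B\|\le\frac12\lceil\log_2(d+1)\rceil\|\Omega\|$, so $\kappa=O(\log^2(d+2))$. Logarithms of this kind already occur for the Gauss–Seidel iteration (Oswald, 1994). No diagonal dominance is assumed.

### 2.2 Theoretical Results

**Theorem 1.** *Under Condition 1, the following hold for $K$ and for $K^*$, with an absolute constant $C$.*

*(a) With probability at least $1-\xi$ over $X\sim\mathbb P$, simultaneously for all $L\ge0$,*
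$$d_{TV}\big(K^L(X,\cdot),\pi_X\big)\ \le\ \mathrm{err}_L:=(np)^Ce^{-L/(200\kappa)}+\xi .$$

*(b) For every measurable $f$ with $|f|\le1$ and $\mathbb E[f(X)\mid\psi(X)]=0$, and every $L\ge0$,*
$$\mathbb E\,(K^Lf)(X)^2\ \le\ \kappa^Ce^{-L/(200\kappa)}\,\mathbb Ef(X)^2+\xi .$$

Part (a) says that the chain is a co-sufficient sampler. Part (b) is a dimension-free spectral gap up to the additive error $\xi$, and it requires no smoothness of $f$.

**Remark 2.** A set $\mathcal H$ of nodes adjacent to all others can be held fixed and projected out along with the intercept. Theorem 1 then applies conditionally on $X_{\mathcal H}$, with $n-|\mathcal H|$ in place of $n$ and with $d$ and $\kappa$ computed on the remaining nodes. Clique-star graphs are the case $d=0$.

### 2.3 Proof sketch

**Step 1.** We write a window of sweeps as the ordinary Gibbs sampler for $\mathbf N(0,\Omega^{-1})$, with a sparse random correction $\Theta$ to its coefficients. Conservation of $\psi$ determines $\Theta$.

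**Step 2.** We show that the linearised conservation law has a dimension-free inverse. On the set of inputs where the chain stays close to the Gibbs sampler, the trajectory is then Lipschitz in its input. On this set, two trajectories with the same $\psi$ and the same noise contract, however far apart they start.

**Step 3.** We prove by induction over single updates that this set has high probability. Closeness gives the Lipschitz property, the Lipschitz property gives concentration, and concentration gives a better bound on closeness.

**Step 4.** We merge two nearby trajectories exactly by a small change of the noise.

## 3 Goodness-of-Fit Test

The MC-GoF test draws a hub from $K^L(X,\cdot)$. It then draws $\widetilde X^{(1)},\dots,\widetilde X^{(M)}$ independently, each by $L$ reversed sweeps from the hub. For a statistic $T$, its p-value and the exact conditional p-value are
$$\mathrm{pVal}=\frac{1+\#\{m:T(\widetilde X^{(m)})\ge T(X)\}}{M+1},\qquad \mathrm{pVal}^*=\pi_X\{T\ge T(X)\}.$$
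For a law $\mathbb Q\ll\mathbb P$ of the data matrix, let $\Lambda=\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2$. The law $\mathbb Q$ need not be Gaussian.

**Theorem 2.** *Suppose Condition 1 holds.*

*(a) For every statistic $T$,*
$$\mathbb E_{\mathbb P}|\mathrm{pVal}-\mathrm{pVal}^*|\le\kappa^Ce^{-L/(600\kappa)}+3\xi^{1/3}+M^{-1/2}.$$

*(b) If $X\sim\mathbb Q$, then the law of $(X,\widetilde X^{(1)},\dots,\widetilde X^{(M)})$ is within $M\,\mathrm{err}_L+\sqrt{\Lambda\xi}$ in total variation of the law obtained by drawing the copies independently from $\pi_X$.*

For bounded $\kappa$, part (a) gives $\mathrm{pVal}-\mathrm{pVal}^*\to0$ in probability as $n,L,M\to\infty$, however slowly $L$ grows. The same then holds under contiguous alternatives. Thus the number of sweeps needed for a given accuracy does not increase with the dimension.

A test is *similar* of size $\alpha$ if it rejects with probability $\alpha$ throughout $\mathcal M_G$.

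**Corollary 1.** *Suppose Condition 1 holds, $\alpha(M+1)$ is an integer, and ties are broken at random. Against $\mathbb Q$, the level-$\alpha$ MC-GoF test with $T=d\mathbb Q/d\mathbb P$ has power at least*
$$\sup_\phi\mathbb E_{\mathbb Q}\phi-(4\alpha M)^{-1/2}-M\,\mathrm{err}_L-\sqrt{\Lambda\xi},$$
*where the supremum is over all similar tests of size $\alpha$.*

**Remark 3.** Consider a Gaussian alternative with the same mean and covariance $\Sigma_1$, and put $\Delta=\Omega^{1/2}\Sigma_1\Omega^{1/2}-I$. If $\|\Delta\|_F^2\le\kappa^{-C_*}/4$, then $\Lambda=\det(I-\Delta^2)^{-(n+1)/2}\le\xi^{-1/2}$. So these results cover a neighbourhood of the model whose radius does not shrink with $n$.

## 4 Lower Bounds

The first result shows that the order $\kappa\log np$ in Theorem 1(a) cannot be reduced.

**Proposition 1.** *Let $G$ be a perfect matching, with correlation $r\in[1/2,1)$ on each edge. With probability at least $1-Ce^{-cn}$, for all $L\le\kappa\log(np)/512$,*
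$$d_{TV}(K^L(X,\cdot),\pi_X)\ge1-128(np)^{-1/2}.$$

The linear dependence on $d$ in Condition 1 is necessary, because the chain does not move on a $d$-regular graph with $n\le d$. A power of $\kappa$ is also necessary.

**Proposition 2.** *For all large $n$, there are a graph with $p=n^3$ and $d=3$ and a member of $\mathcal M_G$ with $\kappa\le n^{22}$ such that, with probability at least $1-C/n$,*
$$d_{TV}(K^L(X,\cdot),\pi_X)\ge1-2^{-n}\quad\text{for every }L.$$

## 5 Discussion

Residual rotation was designed to provide exchangeability. We have shown that, for well-conditioned models, it also solves the conditional sampling problem.

The constants are large, so the theory does not certify a particular choice such as $L=3$ or $d=n/2$. Theorem 1 concerns a chain started at typical data, and it does not cover worst-case starting points. Theorem 2(b) is uninformative when $\Lambda\ge1/\xi$. In particular, Remark 3 covers dense alternatives with $\|\Delta\|_F$ of order $\sqrt{p/n}$ only when $p/n$ is small. Mixing under distant alternatives and sampling from $\psi(X)$ without access to $X$ remain open.

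# Appendix

## Notation

We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Lipschitz constants refer to Frobenius norms. For a matrix $U$, we write $U_j$ for a column, $U_S$ for a set of columns, and $U^+$ for the pseudo-inverse. The matrix $[U]_{\mathcal S}$ keeps the entries indexed by $\mathcal S$ and sets the others to zero. Put $\bar N_i=N_i\cup\{i\}$, $\Sigma=\Omega^{-1}$, $\lambda=\lambda_{\min}(\Omega)$ and $b=1+\|B\|$.

The letters $C,c$ denote absolute constants that may change from line to line. **We write $x\lesssim y$ if $x\le\kappa^Cy$.** Since $\kappa\ge2$, this absorbs absolute constants. Note that $\|\Omega\|\le2b\lesssim1$ and $\|\Sigma\|\lesssim1$.

## A Connections with existing works

### A.1 Review of co-sufficient sampling

Diaconis and Sturmfels (1998) constructed irreducible chains for discrete exponential families conditioned on a sufficient statistic. Barber and Janson (2022) condition on an approximately sufficient statistic instead. For GGMs, Huang and Janson (2020) construct conditional knockoffs by holding separating sets of variables fixed. The closest work is Lin et al. (2023), to whom the chain and the test are due. Column-wise randomisation in GGMs is also used for conditional independence testing in arXiv:2504.06685. Howes (2023) and Barber and Ramdas (2026) discuss the extra randomness caused by a shared hub. Theorem 2(a) bounds that randomness for this chain.

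### A.2 Comparison with other mixing results

When the prescribed inner products on edges vanish, the states of the chain are orthogonal representations. Kunszenti-Kovács et al. (2021) construct natural measures on these. Convergence of the unconstrained Gaussian Gibbs sampler is classical (Amit, 1991; Roberts and Sahu, 1997), and Ascolani et al. (2024) treat log-concave targets. The law $\pi_X$ is singular and is not log-concave. Local-to-global bounds such as those of Leake and Li (2026) require control of two-site correlations under every pinning, through a nonnegative influence matrix of norm below one. Here pinnings can be degenerate, and Condition 1 allows the matrix $(|\omega_{ij}|)$ to have norm of order $\sqrt d$.

### A.3 Sources of the techniques

The covariance recursion behind Lemma 1(b) is a linearisation of Algorithm 17.1 of Hastie et al. (2009). We analyse it with an energy argument of the type used for subspace corrections (Xu and Zikatanov, 2002). Lemma 2 uses decoupling as in Levina and Vershynin (2012), and it adapts the idea of Bandeira and van Handel (2016) of comparing moments with those of a small matrix. Pillai and Smith (2018) also follow a contractive coupling with a perturbation of the noise, in their work on Kac's walk.

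## B Proofs

We use the following standard facts. Here $\zeta$ and $\zeta'$ are standard Gaussian vectors.

- **(F1)** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem).
- **(F2)** If $f$ is real and $\ell$-Lipschitz, then $\operatorname{Var}f(\zeta)\le\ell^2$, and $f(\zeta)$ exceeds its mean or its median by more than $s$ with probability at most $e^{-s^2/2\ell^2}$.
- **(F3)** If $f$ is $\ell$-Lipschitz with values in $\mathbb R^k$, then $\mathbb E\|f(\zeta)-\mathbb Ef(\zeta)\|_*\le\frac\pi2\ell\,\mathbb E\|\zeta'\|_*$ for every norm $\|\cdot\|_*$ on $\mathbb R^k$. This follows from the Maurey–Pisier inequality (Pisier, 1986), since the Jacobian $Df$ satisfies $Df\,Df^\top\preceq\ell^2I$.
- **(F4)** A $k\times k$ matrix with independent standard Gaussian entries on a fixed pattern, with at most $m$ in each row and column, has expected norm at most $C(\sqrt m+\sqrt{\log k})$ (Bandeira and van Handel, 2016).
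- **(F5)** For $m\le n$, the singular values of a standard Gaussian $n\times m$ matrix lie within $\sqrt m+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$. For $m=n$, the smallest is below $s/\sqrt n$ with probability at most $Cs$ (Edelman, 1988).

### B.1 Space-time representation

The sample mean is conserved by the chain and is independent of the centred data. We condition on it, express the columns in an orthonormal basis of $\mathbf 1^\perp$, and divide by $\sqrt n$. From now on, $X$ has $n$ independent $\mathbf N(0,\Sigma/n)$ rows, there is no intercept in (1.1), and the noise vectors are $\mathbf N(0,I_n/n)$.

Fix a window of $\tau\ge2$ sweeps. No constant depends on $\tau$ until we choose it after Lemma 3. Order $V=\{0,\dots,\tau\}\times[p]$ lexicographically. For $v=(t,i)$ with $t\ge1$, define
$$\mathrm{pa}(v)=\{(t,j):j\in N_i,\,j<i\}\cup\{(t-1,j):j\in N_i,\,j>i\},\qquad \mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}.$$
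Let $\mathcal F=\{(u,v):u\in\mathrm{fa}(v)\}$. This pattern is upper triangular, has no entries in the columns of time 0, and has at most $d+1$ entries in each row and column. For every $v=(t,i)$, put
$$S_v=\{(s,j)\in V:|s-t|\le1,\ j\in\bar N_i\}.$$
The pattern $\mathcal S=\{(u,v):u\in S_v\}$ is symmetric and contains $\mathcal F$.

The *input* $\mathbf Z=[X^0,Z^1,\dots,Z^\tau]\in\mathbb R^{n\times V}$ consists of the initial state and the noise. The trajectory is $\mathbf X=[X^0,\dots,X^\tau]$. Because $\psi$ is conserved, $[\mathbf X^\top\mathbf X]_{\mathcal F}$ consists of $\tau$ copies of the array $(\langle X^0_j,X^0_i\rangle)_{i\in[p],\,j\in\bar N_i}$.

Let $A$ be the $V\times V$ matrix with $A_{(s,j),(t,i)}=\omega_{ji}$ on $\mathcal F$, with unit diagonal, and with zeros elsewhere. Define $\mathbf Y=\mathbf ZA^{-1}$, that is,
$$Y^0=X^0,\qquad Y^t(I+B)+Y^{t-1}B^\top=Z^t. \tag{B.1}$$
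This is the ordinary Gibbs sampler driven by the same noise. If $X^0\sim\mathbb P$, the rows of $\mathbf Y$ are independent $\mathbf N(0,\Gamma/n)$, where
$$\Gamma=A^{-\top}\operatorname{diag}(\Sigma,I,\dots,I)A^{-1}.$$

Call an input *nondegenerate* if, at every update $v$, we have $\Pi^\perp\mathbf Z_v\ne0$ and $\mathbf X_{\mathrm{fa}(v)}$ has full column rank. Here $\Pi$ projects onto the span of $\mathbf X_{\mathrm{pa}(v)}$. For $v=(t,i)$, let $x$ be the state just before update $v$, and set
$$g_v=x\Omega e_i,\qquad \rho_v=|\Pi^\perp\mathbf Z_v|/|\Pi^\perp g_v|.$$
Since $\Pi^\perp g_v=\Pi^\perp x_i$, the update (1.1) reads $(\mathbf XA)_v=\Pi g_v+\rho_v^{-1}\Pi^\perp\mathbf Z_v$. Solving for $\mathbf Z_v$ gives
$$\mathbf X(A+\Theta)=\mathbf Z,\qquad\Theta_v=(\rho_v-1)A_v+\mathbf X_{\mathrm{pa}(v)}^+(\mathbf Z_v-\rho_vg_v), \tag{B.2}$$
where the last term occupies the coordinates $\mathrm{pa}(v)$. The matrix $\Theta$ is supported on $\mathcal F$, and $(A+\Theta)_{vv}=\rho_v>0$. The error $\mathbf E=\mathbf X-\mathbf Y$ satisfies $\mathbf EA=-\mathbf X\Theta$.

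Let $\gamma=1/(100\kappa)$, and let $W$ be diagonal with entry $e^{\gamma t}$ at $(t,i)$. For matrices with columns indexed by $V$, define
$$\|U\|_w=\|UW\|_F,\qquad\|U\|_{\rm loc}=\max_v\|U_{S_v}\|.$$
For $\Xi$ supported on $\mathcal F$, we have
$$\begin{aligned}\|U\Xi\|_w&\le\|U\|_{\rm loc}\|\Xi\|_w,&\|[U^\top D]_{\mathcal S}\|_w&\le\|U\|_{\rm loc}\|D\|_w,\\ \|D\Xi\|_w&\le3\|D\|_w\|\Xi\|,&\|[H^\top]_{\mathcal S}\|_w&\le2\|[H]_{\mathcal S}\|_w.\end{aligned}\tag{B.3}$$
The first line holds column by column. For the second, $\mathcal S$ joins only equal or adjacent times and $e^\gamma\le2$. Moreover, the block diagonal and block superdiagonal parts of $\Xi$ each have norm at most $\|\Xi\|$, so $\|W^{-1}\Xi W\|\le3\|\Xi\|$.

### B.2 The linearised conservation law

For $\Xi$ supported on $\mathcal F$, define
$$\mathcal J\Xi=\big[\Gamma\Xi A^{-1}+(\Gamma\Xi A^{-1})^\top\big]_{\mathcal F}.$$

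**Lemma 1.** *(a) The matrices $A^{-1}$, $W^{-1}A^{-1}W$, $\Gamma$ and $\Gamma^{-1}$ have norms $\lesssim1$. (b) $\|\Xi\|_w\lesssim\|\mathcal J\Xi\|_w$.*

*Proof.* (a) Let $zA=g$ for row vectors $z,g$. Write $|z^t|_\Omega^2=z^t\Omega z^{t\top}$ and $a=z^t-z^{t-1}$. By (B.1), $z^t\Omega=g^t+aB^\top$. It follows that
$$|z^{t-1}|_\Omega^2=|z^t|_\Omega^2-2\langle g^t,a\rangle+|a|^2,\qquad\lambda|z^t|_\Omega^2\le|z^t\Omega|^2\le2|g^t|^2+2b^2|a|^2.$$
Together these give $(1+\frac1{2\kappa})|z^t|_\Omega^2\le|z^{t-1}|_\Omega^2+3|g^t|^2$. Sum over $t$, with weights $1$ or $e^{2\gamma t}$, and use $z^0=g^0$. This bounds the first two matrices. The other two bounds follow from the formula for $\Gamma$ and from $\|A\|\le2b$.

(b) Let $y\sim\mathbf N(0,\Gamma)$ be a row vector, and put $z=y\Xi A^{-1}$ and $H=\mathbb E(y^\top z+z^\top y)$. Then $\mathcal J\Xi=[H]_{\mathcal F}$. After update $(t,i)$, the current coordinates are $(t,j)$ for $j\le i$ and $(t-1,j)$ for $j>i$. We identify them with $[p]$ and write $H_{t,i}$ for the corresponding principal submatrix of $H$. Put $H_t=H_{t,p}=H_{t+1,0}$. Since $z^0=0$, we have $H_0=0$.

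*Recovering $\Xi$.* Let $\hat y$, $\hat z$ and $\theta$ be the restrictions of $y$, $z$ and $\Xi_{(t,i)}$ to the current coordinates. Then $\hat y\sim\mathbf N(0,\Sigma)$ and $\hat z\Omega e_i=\hat y\theta$. The variable $g=\hat y\Omega e_i$ is the noise of this update, so it is independent of all earlier coordinates of $y$ and $z$. Hence $\mathbb E[\hat z^\top g]=\theta_ie_i$, and $H_{t,i}\Omega e_i=\Sigma\theta+\theta_ie_i$. Therefore
$$r_i:=\Omega H_{t,i}\Omega e_i=\theta+\theta_i\Omega e_i .$$
This vector is supported on $\bar N_i$. Its $i$th entry is $2\theta_i$, so $|\theta|\lesssim|r_i|$. It suffices to bound the matrices $R_t=[r_1,\dots,r_p]$.

*Energy balance.* Write $H_{t,i}-H_{t,i-1}=e_ia_i^\top+a_ie_i^\top$ and $\mathsf a=[a_1,\dots,a_p]$. Put
$$h_t=\|\Omega^{1/2}H_t\Omega^{1/2}\|_F,\qquad s_t=\|\Omega^{1/2}\mathsf a\|_F .$$
Let $\eta_t$ be the Frobenius norm of the columns of $\mathcal J\Xi$ at times $t-1$ and $t$. For $j\in\bar N_i$, the $(j,i)$ entries of $H_t$, $H_{t,i}$ and $H_{t,i-1}$ are entries of these columns, or are zero. Counting their occurrences shows that the restrictions of $H_t$ and $\mathsf a$ to $\{(j,i):j\in\bar N_i\}$ each have Frobenius norm at most $2\eta_t$.

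Use the inner product $\operatorname{tr}(\Omega H\Omega H')$ on symmetric matrices. The $i$th increment has inner product $2r_i^\top a_i$ with $H_{t,i}$, and its squared norm is $2a_i^\top\Omega a_i+2(a_i^\top\Omega e_i)^2$. Expanding the squared norm of $H_{t,i-1}$ and summing over $i$ gives
$$h_t^2+2s_t^2\le h_{t-1}^2+8\|R_t\|_F\,\eta_t. \tag{B.4}$$

*Coercivity.* Adding the increments with $j>i$ to $H_{t,i}$ gives
$$\Omega H_t\Omega=R_t+\Omega\,\mathsf aB^\top+\Omega\operatorname{low}(\mathsf a^\top\Omega),$$
where $\operatorname{low}$ is the strictly lower triangular part. In particular, $\|R_t\|_F\lesssim h_t+s_t$. Take the Frobenius inner product of this identity with $H_t$. Since $\|\Omega^{1/2}H_t\|_F\le\lambda^{-1/2}h_t$, we obtain
$$h_t^2\le2\|R_t\|_F\,\eta_t+(\|B\|+\|\Omega\|)\lambda^{-1/2}h_ts_t .$$
As $\|B\|+\|\Omega\|\le3b$, this implies $h_t^2\le4\|R_t\|_F\eta_t+5\kappa s_t^2$. Substituting into (B.4),
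$$\Big(1+\frac1{5\kappa}\Big)h_t^2+s_t^2\le h_{t-1}^2+9\|R_t\|_F\,\eta_t .$$
By $\|R_t\|_F\lesssim h_t+s_t$ and Young's inequality,
$$\Big(1+\frac1{10\kappa}\Big)h_t^2+\frac12s_t^2\le h_{t-1}^2+\kappa^C\eta_t^2 .$$
Finally, $e^{2\gamma}\le1+1/(20\kappa)$. Summing with weights $e^{2\gamma t}$ gives $\sum_te^{2\gamma t}(h_t^2+s_t^2)\lesssim\|\mathcal J\Xi\|_w^2$, which proves (b). ∎

### B.3 A concentration inequality

For a fixed $V\times V$ matrix $F$, define an operator on the matrices supported on $\mathcal S$ by
$$\mathcal K_F\Xi=[(\mathbf Y^\top\mathbf Y-\Gamma)\,\Xi F]_{\mathcal S}.$$
Its norm is taken with respect to $\|\cdot\|_F$. Let $m=3(d+1)$, so that $|S_v|\le m$.

**Lemma 2.** *Let $X^0\sim\mathbb P$, and let $q$ be an integer with $\max(m,\log|V|)\le q\le n$. With probability at least $1-e^{-q}$,*
$$\|\mathcal K_F\|\le C\|\Gamma\|\|F\|\sqrt{q/n}.$$

*Proof.* By homogeneity, assume $\|\Gamma\|=\|F\|=1$. Let $\mathcal B(U,U')$ be the block matrix whose $(u,v)$ block is $F_{uv}U_{S_u}^\top U'_{S_v}$. The transpose of $\mathcal K_F$ is $\mathcal B(\mathbf Y,\mathbf Y)-\mathbb E\mathcal B(\mathbf Y,\mathbf Y)$.

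Let $\mathbf Y'$ be an independent copy of $\mathbf Y$. Rotating the pair by $45^\circ$ shows that $\mathcal B(\mathbf Y,\mathbf Y)-\mathcal B(\mathbf Y',\mathbf Y')$ has the law of $\mathcal B(\mathbf Y,\mathbf Y')+\mathcal B(\mathbf Y',\mathbf Y)$. We apply Jensen's inequality once to introduce $\mathbf Y'$, and once more to add independent matrices with row covariance $(I-\Gamma)/n$. This gives
$$\mathbb E\|\mathcal K_F\|^{2q}\le(2/n)^{2q}\,\mathbb E\operatorname{tr}(\mathcal B\mathcal B^\top)^q,$$
where $\mathcal B=\mathcal B(U,U')$ and $U,U'$ are independent standard Gaussian matrices.

Put $(F^{(s)},U^{(s)})=(F,U)$ for odd $s$ and $(F^\top,U')$ for even $s$. With cyclic indices,
$$\operatorname{tr}(\mathcal B\mathcal B^\top)^q=\sum_{v_1,\dots,v_{2q}}\ \prod_sF^{(s)}_{v_sv_{s+1}}\sum_{j_1\in S_{v_1},\dots,j_{2q}\in S_{v_{2q}}}\ \prod_s\langle U^{(s)}_{j_s},U^{(s+1)}_{j_{s+1}}\rangle .$$
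By Wick's formula, the expectation of the last product equals $\sum_\sigma c_\sigma\mathbf 1\{j\text{ is constant on each block of }\sigma\}$. Here $\sigma$ ranges over the partitions of $[2q]$, and the coefficients $c_\sigma\ge0$ depend only on $\sigma$, $n$ and $q$. We claim that, for each $\sigma$,
$$\Big|\sum_{v_1,\dots,v_{2q}}\ \prod_sF^{(s)}_{v_sv_{s+1}}\prod_{I\in\sigma}\Big|\bigcap_{s\in I}S_{v_s}\Big|\,\Big|\le|V|\,m^{|\sigma|}. \tag{B.5}$$

To prove this, attach a copy of $\mathbb R^V$ to each block of $\sigma$. Let $\mathcal H_s$ be the tensor product of the copies whose block has both an element $\le s$ and an element $>s$. Thus $\mathcal H_0=\mathcal H_{2q}=\mathbb R$. Define $D_s(v):\mathcal H_s\to\mathcal H_{s-1}$ to act only on the factor of the block containing $s$. It acts there as $\mathbf 1_{S_v}^\top$, $\operatorname{diag}(\mathbf 1_{S_v})$ or $\mathbf 1_{S_v}$, according as $s$ is the first, an intermediate or the last element of that block. For a singleton block, it is multiplication by $|S_v|$.

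The product $D_1(v_1)\cdots D_{2q}(v_{2q})$ equals the product of the intersection sizes in (B.5). With $D_s=\bigoplus_vD_s(v)$, the sum in (B.5) is therefore the trace of the $V\times V$ matrix $\prod_sD_s(F^{(s)}\otimes I)$. Each block of $\sigma$ contributes at most $m$ to $\prod_s\|D_s\|$, so this matrix has norm at most $m^{|\sigma|}$. This proves (B.5).

The same Wick expansion shows that $\sum_\sigma c_\sigma m^{|\sigma|}=\mathbb E\operatorname{tr}(HH^\top)^q$, where $H=U_0^\top U_0'$ for independent standard Gaussian $n\times m$ matrices. Conditioning on $U_0$ and using (F5) gives $\mathbb E\|H\|^{2q}\le(C\sqrt{nq})^{2q}$. Hence $\mathbb E\|\mathcal K_F\|^{2q}\le|V|m(C\sqrt{q/n})^{2q}$, and Markov's inequality completes the proof. ∎

### B.4 Stability of regular trajectories

From now on, $F=W^{-1}A^{-1}W$. Let $P_k$ be the coordinate projection onto time 0 and the first $k$ updates. Let $\delta=\kappa^{-C_0}$ for a large absolute constant $C_0$. We call a nondegenerate input *$k$-regular* if
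$$\|\mathcal K_I\|,\quad\|\mathcal K_F\|,\quad\|\Theta P_k\|,\quad\|\mathbf EP_k\|_{\rm loc}\quad\text{are all at most }\delta .$$
It is *regular* if this holds with $k=\tau p$.

The bound on $\mathcal K_I$ says that $\|\mathbf Y_{S_v}^\top\mathbf Y_{S_v}-\Gamma_{S_vS_v}\|\le\delta$ for all $v$, so $\|\mathbf Y\|_{\rm loc}\lesssim1$. For a regular input and large $C_0$, Lemma 1(a) also shows that the singular values of every $\mathbf X_{S_v}$ lie in $[\kappa^{-C},\kappa^C]$.

**Lemma 3.** *There are absolute constants $C_0$ and $C_1\ge1$ such that any two $k$-regular inputs $\mathbf Z,\mathbf Z'$ satisfy*
$$\|(\mathbf X'-\mathbf X)P_k\|_w+\|(\Theta'-\Theta)P_k\|_w\le\kappa^{C_1}\Big(\|\mathbf Z'-\mathbf Z\|_w+\|[\mathbf X'^\top\mathbf X'-\mathbf X^\top\mathbf X]_{\mathcal F}\|_w\Big).$$

*Proof.* First let $k=\tau p$. Put $\mathbf D=\mathbf X'-\mathbf X$, $\Xi=\Theta'-\Theta$ and $s=\|\mathbf D\|_w+\|\Xi\|_w$. Let $a$ be the expression in parentheses on the right. By Lemma 1(a), $\|\mathbf Y'-\mathbf Y\|_w\lesssim a$.

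Subtracting the two instances of (B.2) gives
$$\mathbf D=-\mathbf Y\Xi A^{-1}+\mathbf R,\qquad\mathbf R=(\mathbf Y'-\mathbf Y)-(\mathbf E\Xi+\mathbf D\Theta')A^{-1}.$$
By (B.3), $\|\mathbf R\|_w\lesssim a+\delta s$, and hence $\|\mathbf D\|_w\lesssim\|\Xi\|_w+a+\delta s$.

Next, we have the exact identity
$$\mathbf X'^\top\mathbf X'-\mathbf X^\top\mathbf X=\mathbf Y^\top\mathbf D+\mathbf D^\top\mathbf Y+\mathbf E^\top\mathbf D+\mathbf D^\top\mathbf E'+\mathbf D^\top(\mathbf Y'-\mathbf Y).$$
Restrict it to $\mathcal F$ and apply (B.3). The two terms containing $\mathbf E$ and $\mathbf E'$ have weighted norm $\lesssim\delta s$. The last term has weighted norm at most $\|\mathbf D\|_{\rm loc}\|\mathbf Y'-\mathbf Y\|_w\lesssim a$. This uses only $\|\mathbf D\|_{\rm loc}\lesssim1$, so the inputs need not be close.

In the first two terms, substitute the formula for $\mathbf D$ and use
$$\|[(\mathbf Y^\top\mathbf Y-\Gamma)\Xi A^{-1}]_{\mathcal S}\|_w=\|\mathcal K_F(\Xi W)\|_F\le\delta s .$$
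Their restriction to $\mathcal F$ then equals $-\mathcal J\Xi$ up to an error $\lesssim a+\delta s$. Thus $\|\mathcal J\Xi\|_w\lesssim a+\delta s$, and Lemma 1(b) gives $s\lesssim a+\delta s$. The implied constant does not depend on $C_0$, so the last term can be absorbed when $C_0$ is large.

For general $k$, note that $(\mathcal J\Xi)P_k$ depends only on $\Xi P_k$. So $\mathcal J$ is block triangular. It is invertible by Lemma 1(b), and its inverse is also block triangular. Hence $\|\Xi P_k\|_w\lesssim\|(\mathcal J\Xi)P_k\|_w$. Since $A^{-1}$ and $\mathcal F$ are upper triangular, the argument above applies with the later columns deleted throughout. ∎

We now fix $\tau=\lceil2C_1\gamma^{-1}\log\kappa\rceil$. Then $\tau\lesssim1$ and $4\le e^{\gamma\tau}\lesssim1$. Lemma 3 has two consequences.

**Contraction.** If two regular inputs have the same noise and $\psi(X^0)=\psi(X'^0)$, then the second term on the right vanishes. Therefore
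$$\|X'^\tau-X^\tau\|_F\le e^{-\gamma\tau/2}\|X'^0-X^0\|_F. \tag{B.6}$$

**Lipschitz property.** In general, $[\mathbf X^\top\mathbf X]_{\mathcal F}$ consists of $\tau$ copies of the time-0 block of $[\mathbf Y^\top\mathbf Y]_{\mathcal S}$. By (B.3), the second term is then $\lesssim\|\mathbf Z'-\mathbf Z\|_F$. Hence
$$\mathbf Z\mapsto(\mathbf XP_k,\Theta P_k)\ \text{ is }\kappa^C\text{-Lipschitz on the set of }k\text{-regular inputs}. \tag{B.7}$$

### B.5 Regularity holds with high probability

**Lemma 4.** *There are absolute constants $C_2,C_3$ with the following property. Let $X^0\sim\mathbb P$, let $q$ be an integer with $C_3(d+\log np)\le q\le n\kappa^{-2C_3}$, and put $\varepsilon=\sqrt{q/n}$. With probability at least $1-e^{-q/2}$, the input is regular and*
$$\max(\|\Theta\|,\ \|\mathbf X-\mathbf Y\|_{\rm loc})\le\kappa^{C_2}\varepsilon .$$

*Proof.* We choose $C_2$ first and $C_3$ afterwards. The implied constants below depend on neither. For large $C_3$, we have $|V|\le np$, and every power $(np)^C$ that occurs is at most $e^{q/8}$. The input is a linear image of a standard Gaussian vector under a map of norm $\lesssim n^{-1/2}$, so (F2) and (F3) apply with this extra factor.

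**Step 1: single updates.** Every intermediate state has law $\mathbb P$. So $\mathbf X_{\mathrm{fa}(v)}$ has independent $\mathbf N(0,\Sigma_{\bar N_i\bar N_i}/n)$ rows. Given $\mathbf X_{\mathrm{pa}(v)}$, the vectors $g_v$ and $\mathbf Z_v$ are independent $\mathbf N(0,I/n)$. Consequently $\Pi g_v$, $\Pi\mathbf Z_v$ and $\rho_v$ are conditionally independent, and $\rho_v^2$ is a ratio of independent $\chi^2_{n-|N_i|}$ variables.

It follows from (B.2) that $\mathbb E\Theta_v=(\mathbb E\rho_v-1)A_v$, where $|\mathbb E\rho_v-1|\le C/n$. The inverse Wishart mean gives $\mathbb E\|\mathbf X_{\mathrm{pa}(v)}^+\|_F^2\lesssim d$. Therefore
$$\|\mathbb E\Theta\|\lesssim1/n,\qquad\mathbb E\|\Theta\|_F^2\le(np)^C. \tag{B.8}$$

By (F5) and chi-squared tail bounds, the following hold for each $v$ outside probability $Ce^{-q}$: the quantities $|\rho_v-1|$, $|\Pi g_v|$ and $|\Pi\mathbf Z_v|$ are at most $C\varepsilon$, and the singular values of $\mathbf X_{\mathrm{fa}(v)}$ lie in $[\kappa^{-C},\kappa^C]$. Let $\mathcal A$ be the event that the input is nondegenerate and that
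$$\|\mathcal K_I\|,\quad\|\mathcal K_F\|,\quad|\Theta_v|,\quad|\mathbf X\Theta_v|,\quad|\mathbf X_{a,\mathrm{fa}(v)}|\quad\text{are at most }\kappa^C\varepsilon \tag{B.9}$$
for all updates $v$ and rows $a\in[n]$. The last quantity is the norm of a Gaussian vector of dimension at most $d+1$ and covariance $\lesssim1/n$. Lemma 2 and a union bound give $\mathbb P(\mathcal A^c)\le(np)^Ce^{-q}$.

**Step 2: the induction.** Let $\mathcal R_k$ be the set of $k$-regular inputs in $\mathcal A$. Let $\mathcal R_k^*$ be the set of inputs in $\mathcal A$ for which $\|\Theta P_k\|$ and $\|\mathbf EP_k\|_{\rm loc}$ are at most $\kappa^{C_2}\varepsilon$. Then $\mathcal R_0^*=\mathcal A$.

Let $v$ be the $k$th update. We have
$$\mathbf E_v=-\sum_{u\in\mathrm{pa}(v)}A_{uv}\mathbf E_u-\mathbf X\Theta_v .$$
On $\mathcal R^*_{k-1}$, both new columns $\Theta_v$ and $\mathbf E_v$ thus have norm $\lesssim\kappa^{C_2}\varepsilon$. Since $\varepsilon\le\kappa^{-C_3}$, a large $C_3$ ensures that $\mathcal R^*_{k-1}\subseteq\mathcal R_k$. We will show that
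$$\mathbb P(\mathcal R_k^c)\le e^{-q/2}\quad\text{implies}\quad\mathbb P(\mathcal R_k\setminus\mathcal R_k^*)\le2e^{-q}. \tag{B.10}$$
Induction then gives $1-\mathbb P(\mathcal R_k^*)\le\mathbb P(\mathcal A^c)+2ke^{-q}\le e^{-q/2}$ for all $k\le\tau p$, which proves the lemma. To prove (B.10), fix $k$ and write $\mathbf X,\Theta,\mathbf E$ for $\mathbf XP_k,\Theta P_k,\mathbf EP_k$.

**Step 3: the norm of $\Theta$.** By (B.7) and (F1), the restriction of $\Theta$ to $\mathcal R_k$ extends to a $\kappa^C$-Lipschitz function $\widetilde\Theta$ of the input, with values supported on $\mathcal F$. By (F2), $\mathbb E\|\widetilde\Theta-\mathbb E\widetilde\Theta\|_F^2\le(np)^C$. Since the two functions agree on $\mathcal R_k$,
$$\mathbb P(\mathcal R_k)\,\mathbb E\widetilde\Theta=\mathbb E\Theta-\mathbb E[\Theta\mathbf 1_{\mathcal R_k^c}]+\mathbb E[(\widetilde\Theta-\mathbb E\widetilde\Theta)\mathbf 1_{\mathcal R_k^c}].$$
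By (B.8) and the Cauchy–Schwarz inequality, $\|\mathbb E\widetilde\Theta\|\lesssim1/n+(np)^Ce^{-q/4}\lesssim\varepsilon$. Facts (F3) and (F4) give $\mathbb E\|\widetilde\Theta-\mathbb E\widetilde\Theta\|\lesssim\varepsilon$. By (F2), the set
$$\mathcal R'=\mathcal R_k\cap\{\|\Theta\|\le\kappa^C\varepsilon\}$$
therefore satisfies $\mathbb P(\mathcal R_k\setminus\mathcal R')\le e^{-q}$.

**Step 4: the local norm of $\mathbf E$.** Fix a unit vector $h$ in the range of $P_k$, and put $y=A^{-1}h$. Then $y$ lies in the same range, $|y|\lesssim1$, and $\mathbf Eh=-\mathbf X\Theta y$. Let $f_a$ be the $a$th coordinate of $\mathbf Eh$. For two inputs in $\mathcal R'$, (B.7) and (B.9) give
$$|f_a-f_a'|\le\|\mathbf X-\mathbf X'\|_F\,|\Theta y|+\sum_v|y_v|\,|\mathbf X'_{a,\mathrm{fa}(v)}|\,|\Theta_v-\Theta'_v|\ \lesssim\ \varepsilon\|\mathbf Z-\mathbf Z'\|_F .$$
So $f_a$ has a Lipschitz extension $\tilde f_a$ from $\mathcal R'$ with $\operatorname{Var}\tilde f_a\lesssim\varepsilon^2/n$.

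The map $\mathbf Z\mapsto-\mathbf Z$ preserves $\Theta$ and $\mathcal R'$, and it reverses the sign of $f_a$. Hence $\mathbb E[f_a\mathbf 1_{\mathcal R'}]=0$, and
$$\mathbb E[f_a^2\mathbf 1_{\mathcal R'}]\le\mathbb E[(f_a-\mathbb E\tilde f_a)^2\mathbf 1_{\mathcal R'}]\le\operatorname{Var}\tilde f_a .$$
Summing over $a$ gives $\mathbb E[|\mathbf Eh|^2\mathbf 1_{\mathcal R'}]\lesssim\varepsilon^2$.

The function $|\mathbf Eh|$ is $\kappa^C$-Lipschitz on $\mathcal R'$, and $\mathbb P(\mathcal R')\ge3/4$. By Markov's inequality, its Lipschitz extension has a median $\lesssim\varepsilon$. Fact (F2) now gives
$$\mathbb P(\mathcal R'\cap\{|\mathbf Eh|>\kappa^C\varepsilon\})\le e^{-4q}.$$
For each $v\in V$, take a $1/2$-net of the unit vectors in the range of $P_k$ that are supported on $S_v$. These nets have at most $|V|5^m\le e^{3q}$ points in total. So $\|\mathbf E\|_{\rm loc}\lesssim\varepsilon$ on $\mathcal R'$, outside probability $e^{-q}$. This proves (B.10) for a large $C_2$. ∎

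### B.6 From closeness to total variation

Let $\beta(x)$ be the probability, over the noise, that the input with $X^0=x$ is not regular.

**Lemma 5.** *Suppose Condition 1 holds and $\psi(x)=\psi(x')$. Then*
$$d_{TV}\big(K^\tau(x,\cdot),K^\tau(x',\cdot)\big)\le\beta(x)+(np)^C\|x-x'\|_F .$$

*Proof.* Put $\eta=\|x-x'\|_F$. We may assume that $\eta$ is smaller than a large fixed negative power of $np$. Since $\kappa\le n$, all powers of $\kappa$ are bounded by $(np)^C$. Let $\mathcal R$ be the set of noise matrices $z$ for which $[x,z]$ is regular. For $z\in\mathcal R$, let $\mathbf X$ and $\Theta$ be the associated trajectory and correction.

We look for $\Delta=[x'-x,\Delta^1,0,\dots,0]$ such that $\mathbf X+\Delta$ has the same inner products on $\mathcal F$ as $\mathbf X$. For each $v$ at time 1, we require
$$\Delta_v=(\mathbf X_{S_v}^+)^\top c_v,\qquad(c_v)_u=\begin{cases}-\frac12\langle\Delta_u,\Delta_v\rangle,&u\in S_v\text{ at time }1,\\-\langle\Delta_u,\mathbf X_v+\Delta_v\rangle,&u\in S_v\text{ at time }0\text{ or }2.\end{cases}\tag{B.11}$$
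Then $\langle\mathbf X_u,\Delta_v\rangle=(c_v)_u$. Expanding shows that
$$\langle\mathbf X_u+\Delta_u,\mathbf X_v+\Delta_v\rangle=\langle\mathbf X_u,\mathbf X_v\rangle$$
whenever $v$ is at time 1 and $u\in S_v$. The other pairs in $\mathcal F$ involve only unchanged columns.

Equation (B.11) is a fixed-point equation for $\Delta^1$. Its right side is a quadratic polynomial in $\Delta^1$. The constant and linear parts have size at most $(np)^C\eta$, and the quadratic part has size at most $(np)^C$. It is therefore a $1/2$-contraction of a ball of radius $(np)^C\eta$, and the same ball works for all $z\in\mathcal R$.

On this ball, the right side is $(np)^C\eta$-Lipschitz in $\mathbf X$. Indeed, $c_v$ and its Lipschitz constant in $\mathbf X$ are at most $(np)^C\eta$, and the pseudo-inverse is $\kappa^C$-Lipschitz on matrices with singular values in $[\kappa^{-C},\kappa^C]$. By (B.7), the solution $\Delta(z)$ has norm and Lipschitz constant at most $(np)^C\eta$ on $\mathcal R$.

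Put $\mathbf X'=\mathbf X+\Delta$, and define $\Phi(z)$ by
$$[x',\Phi(z)]=\mathbf X'(A+\Theta)=[x,z]+\Delta(A+\Theta).$$
We claim that this input produces the trajectory $\mathbf X'$. Suppose it does so before update $v$. The vector $\mathbf X'_v$ has the norm and the inner products with its parents that are prescribed by $\psi(x)=\psi(x')$. Its residual is nonzero because $\Delta$ is small. The residual of the new noise vector is $\rho_v$ times the residual of $\mathbf X'_v$, and $\rho_v>0$. These properties characterise the output of (1.1), so the claim follows by induction. In particular, the two trajectories end at the same state.

On $\mathcal R$, the map $\Phi-\mathrm{id}$ has norm and Lipschitz constant at most $\eta'=(np)^C\eta$. So $\Phi$ is injective, and it multiplies Lebesgue measure by at least $(1-\eta')^{np\tau}$. Also $\|z\|_F\le(np)^C$ on $\mathcal R$, so $\Phi$ multiplies the Gaussian density by at least $1-(np)^C\eta$. Applying this to $\{z\in\mathcal R:X^\tau\in E\}$, for a Borel set $E$, gives
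$$K^\tau(x',E)\ge(1-(np)^C\eta)\big(K^\tau(x,E)-\beta(x)\big).$$
This proves the lemma. ∎

### B.7 Proof of Theorem 1

Take $q=\lfloor n\kappa^{-2C_3}\rfloor$. For a large $C_*$, Lemma 4 applies, the powers $(np)^C$ below are at most $e^{q/8}$, and $2e^{-q/8}\le\xi$. All the lemmas hold for the reversed order too, with the same $\kappa$ and $\tau$.

Let each of $\mathsf K_1,\dots,\mathsf K_{k+1}$ be $K^\tau$ or $K^{*\tau}$, where $k\ge1$. We claim that
$$d_{TV}\big(\mathsf K_1\cdots\mathsf K_{k+1}(X,\cdot),\pi_X\big)\le(np)^Ce^{-\gamma\tau k/2}+r_k(X),\qquad\mathbb Er_k(X)\le2(k+1)e^{-q/2}, \tag{B.12}$$
for some $r_k\ge0$.

Draw $X'\sim\pi_X$, and run the first $k$ windows from $X$ and $X'$ with the same noise. Call the final states $\hat X$ and $\hat X'$. Each chain is stationary with law $\mathbb P$. By Lemma 4, the event $\mathcal G$ that all $2k$ inputs are regular has probability at least $1-2ke^{-q/2}$. On $\mathcal G$, we have $\|X-X'\|_F\lesssim\sqrt p$, and (B.6) gives $\|\hat X-\hat X'\|_F\lesssim\sqrt p\,e^{-\gamma\tau k/2}$.

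Given $X$, the second chain has law $\pi_X$ at all times. Lemma 5 for the last window and convexity of total variation give (B.12), with $r_k(X)=\mathbb P(\mathcal G^c\mid X)+\mathbb E[\beta(\hat X)\mid X]$.

**(a)** Take every window to be $K^\tau$. By Markov's inequality, $r_k(X)\le e^{-q/4}$ for all $k\le q$, outside probability $2(q+1)^2e^{-q/4}\le\xi$. The distance $d_{TV}(K^L(X,\cdot),\pi_X)$ is nonincreasing in $L$. For $L\ge2\tau$, apply (B.12) with $k=\min(q,\lfloor L/\tau\rfloor-1)$. If $k<q$, then $e^{-\gamma\tau k/2}\lesssim e^{-\gamma L/2}$. If $k=q$, the whole bound is at most $\xi$, since $\gamma\tau\ge1$. For $L<2\tau$, the statement is trivial when $C$ is large.

**(b)** The operator $R=K^{*\tau}K^\tau$ is self-adjoint on $L^2(\mathbb P)$, with spectrum in $[0,1]$. Let $j=\lceil q/(2\gamma\tau)\rceil$. Since $|f|\le1$ and $\int f\,d\pi_X=0$, (B.12) with $k=2j+1$ gives
$$\langle f,R^{j+1}f\rangle\le(np)^Ce^{-q/2}.$$
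The spectral measure of $f$ therefore gives the interval $(e^{-\gamma\tau/2},1]$ a mass of at most
$$e^{\gamma\tau(j+1)/2}(np)^Ce^{-q/2}\le e^{\gamma\tau}(np)^Ce^{-q/4}\le e^{-q/8}.$$
Hence
$$\mathbb E(K^\tau f)^2=\langle f,Rf\rangle\le e^{-\gamma\tau/2}\,\mathbb Ef^2+e^{-q/8}.$$
The function $K^\tau f$ satisfies the same assumptions as $f$, so we may iterate. As $e^{-\gamma\tau/2}\le1/2$, the additive errors sum to at most $2e^{-q/8}\le\xi$. Finally, $K$ is a contraction on $L^2(\mathbb P)$, and rounding $L$ down to a multiple of $\tau$ costs a factor $e^{\gamma\tau/2}\lesssim1$. ∎

### B.8 Proofs in Section 3

*Proof of Theorem 2.* Let $H$ be the hub, and put $\nu_H=K^{*L}(H,\cdot)$. Given $(X,H)$, the copies are independent with law $\nu_H$. Also $\pi_H=\pi_X$.

(a) The binomial variance gives
$$\mathbb E\big|\mathrm{pVal}-\nu_H\{T\ge T(X)\}\big|\le\frac1{M+1}+\frac1{2\sqrt M}\le M^{-1/2}.$$
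It remains to bound $D=\sup_t|\nu_H\{T\ge t\}-\pi_H\{T\ge t\}|$. Let $t_1,\dots,t_{k-1}$ be the conditional quantiles of $T$ given $\psi$ at levels $j/k$. Then $D$ is at most $1/k$ plus the largest discrepancy over the sets $\{T\ge t_j\}$ and $\{T>t_j\}$.

For each such set $E$, the discrepancy is $|K^{*L}f(H)|$, where $f(x)=\mathbf 1_E(x)-\pi_x(E)$. Since $H\sim\mathbb P$, Theorem 1(b) bounds its second moment by $s=\kappa^Ce^{-L/(200\kappa)}+\xi$. So $\mathbb ED\le1/k+\sqrt{2ks}$. We may assume $s\le1$, and then $k=\lceil s^{-1/3}\rceil$ gives $\mathbb ED\le3s^{1/3}$.

(b) Let $E$ be the set of states at which Theorem 1(a) fails for $K^*$. If $H\notin E$, then $d_{TV}(\nu_H^{\otimes M},\pi_X^{\otimes M})\le M\,\mathrm{err}_L$. By the Cauchy–Schwarz inequality and stationarity, $\mathbb Q(H\in E)\le\sqrt{\Lambda\,\mathbb P(E)}\le\sqrt{\Lambda\xi}$. ∎

*Proof of Corollary 1.* By Theorem 2(b), it suffices to treat independent copies from $\pi_X$. The argument for these follows Jöckel (1986). Let $U$ be the randomised exact conditional p-value of $T$, and put $\varphi(u)=\mathbb Q(U\le u)$. By completeness, a similar test has conditional size $\alpha$ given $\psi$. The Neyman–Pearson lemma, applied conditionally, shows that $\varphi$ is concave and that $\varphi(\alpha)\ge\sup_\phi\mathbb E_{\mathbb Q}\phi$.

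The Monte Carlo test rejects when $U<U'$, where $U'$ is the $\alpha(M+1)$th smallest of $M$ uniform variables independent of $U$. This order statistic has mean $\alpha$ and variance at most $\alpha/M$. The power is therefore
$$\mathbb E\varphi(U')\ge\varphi(\alpha)\,\mathbb E\min(1,U'/\alpha)\ge\varphi(\alpha)-\frac{\mathbb E|U'-\alpha|}{2\alpha}\ge\varphi(\alpha)-(4\alpha M)^{-1/2}.\qquad∎$$

### B.9 Proofs in Section 4

In both proofs, we rescale the variables to unit variance and keep the factor $n^{-1/2}$ of Section B.1.

*Proof of Proposition 1.* Here $\kappa=2(1+r)^2/(1-r)$, so $1-r\le8/\kappa$. Fix an edge with sample correlation $\hat r$. Let $u_0$ be the direction of its second column, and let $u_1,u_2,\dots$ be the directions of the successively updated columns. Then $u_{k+1}=\hat ru_k+\sqrt{1-\hat r^2}\,w_k$, where $w_k$ is a uniform unit vector orthogonal to $u_k$. By induction, given $X$, the inner product $\langle u_0,u_{2L}\rangle$ has mean $\hat r^{2L}$ and variance at most $1/(n-1)$.

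Let $S$ be the sum of these inner products over the $p/2$ edges. Under $K^L(X,\cdot)$, it has mean $\sum\hat r^{2L}$ and variance at most $p/n$. Under $\pi_X$, the directions are independent and uniform, so $S$ has mean zero and variance at most $p/n$.

Regress one column of an edge on the other. Gaussian tail bounds show that
$$\frac{\hat r^2}{1-\hat r^2}\ge\frac{r^2}{2(1-r^2)}$$
with probability at least $1-Ce^{-cn}$. In that case, $\hat r^{-2}\le1+16(1-r)\le e^{128/\kappa}$. By Markov's inequality, this holds for at least half of the edges with probability at least $1-Ce^{-cn}$. The two means then differ by at least $(p/4)e^{-128L/\kappa}$. Chebyshev's inequality at their midpoint gives
$$d_{TV}(K^L(X,\cdot),\pi_X)\ge1-\frac{128\,e^{256L/\kappa}}{np}.\qquad∎$$

*Proof of Proposition 2.* Take $n$ disjoint copies of the following graph on $[n]^2$. Join $(i,j)$ to $(i,j+1)$ for $j<n$, and join $(i,j)$ to $(j,i)$ for $i\ne j$. The maximum degree is three. Let the paths $(i,\cdot)$ be independent stationary Gaussian autoregressions with lag-one correlation $1-n^{-20}$. This distribution belongs to $\mathcal M_G$. Its covariance has norm at most $n$, and its precision matrix has diagonal entries at most $2n^{20}$. After normalisation, $\lambda\ge n^{-21}/2$ and $\|B\|\le2$, so $\kappa\le n^{22}$ for large $n$.

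For one copy of the graph, let $U(x)$ be the $n\times n$ matrix with columns $x_{(i,1)}$. By (F5) and a union bound, the following hold for all copies with probability at least $1-C/n$:

- every column of $X$ has norm at most 2;
- consecutive columns on a path are within $3n^{-10}$ of each other;
- the smallest singular value of $U(X)$ is at least $n^{-3}$.

The first two properties depend only on $\psi(X)$, so they hold for every $x$ with $\psi(x)=\psi(X)$. For such $x$, the inner product $\langle x_{(i,1)},x_{(j,1)}\rangle$ is within $12n^{-9}$ of the conserved quantity $\langle x_{(i,j)},x_{(j,i)}\rangle$. Hence
$$\|U(x)^\top U(x)-U(X)^\top U(X)\|\le24n^{-8},$$
and the smallest singular value of $U(x)$ is at least $n^{-3}/2$.

A rotation moves a column by at most $6n^{-10}$, because its old and new values are both within $3n^{-10}$ of a neighbour on its path. So no rotation changes the sign of $\det U(x)$, and the chain conserves all $n$ of these signs.

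On the other hand, negating the first row of all the columns in one copy preserves $\psi$ and $\mathbb P$, and it reverses the sign for that copy only. Under $\pi_X$, the vector of signs is therefore uniform on $\{-1,1\}^n$. The chain stays forever in a set of $\pi_X$-measure $2^{-n}$. ∎
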